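# Cross-validation in density estimation: how regular must the models be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-$p$-out (Lpo) selection among projection estimators is known to satisfy oracle inequalities under sup-norm conditions on the models. This work determines how far these conditions can be weakened.

Consider first polynomial collections whose sup-norm indices are $O(n/\log^2 n)$ and whose variances are at least proportional to the dimension, with $p/n$ bounded away from 1. For bounded densities, the remainder $1/n$ stated by Celisse (2009) is shown to be incorrect: the exact worst-case order is $1/(\sqrt n\log n)$. If the index of a $D$-dimensional model is also bounded by a nondecreasing function $\Psi(D)$, the remainder $1/n$ is guaranteed if and only if $\Psi(D)=o(D^2)$. For square-integrable densities, with a leading constant independent of the density, the condition becomes $\Psi(D)=o(D^2/\log^2D)$. This last condition is necessary for every estimator.

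For bounded densities and $M$ arbitrary models, the worst-case remainder is then found up to constants, for $V$-fold cross-validation and for Lpo with a fixed ratio $p/n$. When the projections of the density are uniformly bounded, it is $M/n$ for the former and $M^{1/\lceil n/(n-p)\rceil}/n$ for the latter.

**Keywords:** Density estimation, cross-validation, leave-$p$-out, oracle inequality, lower bound, projection estimators, self-normalization.

## 1 Introduction

Oracle inequalities for the quadratic loss usually require that the unit vectors of each model are not too peaked. This paper identifies how much of that requirement is needed, and what is lost without it.

### 1.1 Model selection

The regularity of a linear model is measured by its *index*, the largest squared sup-norm of its unit vectors. Birgé and Massart (1997) work with indices at most proportional to the dimension. Lerasle (2012) allows unbounded densities, under conditions on sums of two models that force the oracle risk to be much larger than $1/n$. A sufficient condition of quadratic type appears in Lerasle and Oliveira (2011, Remark 9), for a penalized procedure and together with an assumption on the projections of the density. The same authors use medians of means to handle unbounded bases. Birgé (2014) shows that the sup-norm of the density cannot be removed from general minimax bounds, and builds estimators from robust tests.

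### 1.2 Cross-validation

Celisse (2009) states two oracle inequalities for Lpo, both with remainder $1/n$. His Theorem 4.1 concerns bounded densities and allows indices up to $n/\log^2n$, whatever the dimension. His Theorem 4.2 concerns square-integrable densities and adds linear growth of the index with the dimension. The published version (Celisse, 2014) assumes linear growth and obtains a leading constant tending to 1.

Arlot and Lerasle (2016, Theorem 5) treat both Lpo and $V$-fold cross-validation (VFCV). They assume a bounded density, indices at most $n$, and either nested models or uniformly bounded projections of the density. Their remainder has order $(\log M)^2/n$ for $M$ models. These results give sufficient conditions only.

### 1.3 Main contributions

First, Theorem 4.1 of Celisse (2009) is disproved, already for the uniform density. The exact remainder under its assumptions is obtained (Theorem 3.1).

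Second, linear growth of the index is replaced by necessary and sufficient growth conditions (Theorems 3.2 and 3.3). For square-integrable densities, no estimator tolerates a faster growth than Lpo does.

Third, for bounded densities, all assumptions on the models are removed and matching bounds on the remainder are proved (Theorem 4.1). They show that VFCV can be worse than Lpo by a power of $n$, although both use the same training size.

Section 2 sets the framework. Sections 3 and 4 deal with polynomial and arbitrary collections respectively. Section 5 concludes, and Section 6 contains the proofs.

## 2 Leave-$p$-out cross-validation

### 2.1 Statistical framework

Let $X_1,\dots,X_n$, $n\ge3$, be independent with law $P$ and density $s\in L^2([0,1])$. Write $P_n$ for the empirical measure, $\nu_n=P_n-P$, and $\|\cdot\|$ for the $L^2$ norm.

A collection $\{S_m\}_{m\in\mathcal M_n}$ is a finite family of linear subspaces. The model $S_m$ has finite dimension $D_m\ge1$ and an orthonormal basis $\{\varphi_\lambda\}_{\lambda\in\Lambda(m)}$. Set
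$$s_m=\sum_{\lambda\in\Lambda(m)}(P\varphi_\lambda)\varphi_\lambda,\qquad \widehat s_m=\sum_{\lambda\in\Lambda(m)}(P_n\varphi_\lambda)\varphi_\lambda,\qquad \phi_m=\sum_{\lambda\in\Lambda(m)}\varphi_\lambda^2 .$$
The index of $S_m$ is $\|\phi_m\|_\infty\ge D_m$. The bias, variance and oracle risk are given by
$$b_m=\|s-s_m\|,\qquad E_m=\mathbb E\|\widehat s_m-s_m\|^2,\qquad R_n^*=\min_m\,(b_m^2+E_m).$$
Let $m^*$ attain this minimum.

### 2.2 Cross-validation procedures

Split $\{1,\dots,n\}$ into $V\ge2$ blocks $B_1,\dots,B_V$ of equal size, and fix $1\le q\le V-1$. Every union of $q$ blocks serves once as a test set, of size $p=qn/V$. The projection estimator $t$ is computed on the other blocks, and the contrast $\|t\|^2-2t(X_i)$ is averaged over the test set. The mean over all test sets is denoted by $\widehat R(m)$. Any minimizer $\widehat m$ defines the final estimator $\widetilde s=\widehat s_{\widehat m}$.

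Lpo is the case $V=n$, and VFCV is the case $q=1$. Leave-one-out belongs to both families. Three numbers describe a procedure:
$$K=\frac{2V-q}{V-q+1},\qquad \omega=1-\frac KV=\frac{(V-q)(V-1)}{V(V-q+1)},\qquad \rho=\frac n{n-p}.$$
They satisfy
$$\tfrac32\le K<V,\qquad \tfrac14\le\omega<1,\qquad (K-1)/\omega=\rho,\qquad K/\omega\le5\rho. \tag{1}$$

### 2.3 Closed-form expression

Let $T_{m,\ell}$ be the projection estimator computed from block $B_\ell$. Define
$$\xi_{m,\ell}=\frac{T_{m,\ell}-s_m}V,\qquad Z_m=\sum_\ell\xi_{m,\ell}=\widehat s_m-s_m,\qquad Q_m=\sum_\ell\|\xi_{m,\ell}\|^2 .$$

**Proposition 2.1.** *For every model,*
$$\widehat R(m)=\frac1{\omega n^2}\sum_{\lambda\in\Lambda(m)}\Big[K\sum_{\ell}\Big(\sum_{i\in B_\ell}\varphi_\lambda(X_i)\Big)^2-\Big(\sum_{i}\varphi_\lambda(X_i)\Big)^2\Big], \tag{2}$$
$$\widehat R(m)+\|s\|^2=b_m^2-2\nu_n(s_m)+\frac{KQ_m-\|Z_m\|^2}{\omega}. \tag{3}$$

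For Lpo, (2) is Proposition 3.1 of Celisse (2009). See Arlot and Lerasle (2016, Lemma 1) for VFCV.

## 3 Oracle inequalities for polynomial collections

### 3.1 Preliminaries

In this section, $\widetilde s$ is selected by Lpo with $1\le p\le(1-\beta)n$, where $\beta\in(0,1)$ is fixed. This includes the range of $p$ considered by Celisse (2009), whose assumptions are as follows.

- **(Reg)** $\|\phi_m\|_\infty\le\Phi n/\log^2n$ for every $m$.
- **(Reg2)** $\big\|\sum_{\lambda\in\Lambda(m)}|\varphi_\lambda|\big\|_\infty^2\le\Phi n/\log^2n$ for every $m$.
- **(Ad)** $nE_m\ge\xi D_m$ whenever $D_m\ge2$, for a constant $\xi>0$.
- **(Pol)** At most $D^\delta$ models have dimension $D$.

Note that (Reg2) implies (Reg). Given a nondecreasing function $\Psi$ with $\Psi(D)\ge D$, consider also:

- **(Reg$_\Psi$)** $\|\phi_m\|_\infty\le\Psi(D_m)$ for every $m$.

Celisse's assumption (Reg3) is the case $\Psi(D)=\Phi D$.

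Given a sequence of collections, estimators $\bar s_n$ are said to satisfy $\mathrm{OI}(\Gamma)$ at $s$ if
$$\sup_n\ n\big(\mathbb E\|s-\bar s_n\|^2-\Gamma R_n^*\big)<\infty .$$
The constant in the remainder may thus depend on $s$ in any way. All counterexamples in this section satisfy (Reg), (Reg2), (Ad) and (Pol) with $\Phi=1$, $\xi=1/2$ and $\delta=0$. Such collections are called *admissible* for $s$.

### 3.2 Bounded density

**Theorem 3.1.**

*(i) If $s$ is bounded and (Reg) and (Pol) hold, then for every $\epsilon>0$,*
$$\mathbb E\|s-\widetilde s\|^2\le(1+\epsilon)\rho R_n^*+C(\epsilon,\beta,\Phi,\delta)\,\frac{\|s\|_\infty}{\sqrt n\,\log n}.$$

*(ii) Let $s$ be the uniform density. For every $n\ge n_0(\beta)$, there is an admissible collection such that $R_n^*=0$ and, for all $p\le(1-\beta)n$,*
$$\mathbb E\|s-\widetilde s\|^2\ge\frac{\beta}{600\sqrt n\,\log n}.$$

**Remark 1.** Part (ii) contradicts Theorem 4.1 of Celisse (2009). The step that fails is Lemma 7.4 of that paper, which bounds the empirical process on $S_m+S_{m'}$ by its suprema on $S_m$ and $S_{m'}$. That lemma holds when all models are spanned by subsets of one orthonormal family, but not in general (see Remark 3). The example does not satisfy the assumptions of Celisse (2014) or of Arlot and Lerasle (2016).

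The next result gives the weakest growth condition that restores the remainder $1/n$.

**Theorem 3.2.**

*(i) Suppose $\Psi(D)=o(D^2)$. If $s$ is bounded and (Reg), (Ad), (Pol) and (Reg$_\Psi$) hold, then for every $\epsilon>0$,*
$$\mathbb E\|s-\widetilde s\|^2\le(1+\epsilon)\rho R_n^*+C/n, \tag{4}$$
*where $C$ depends only on $\epsilon,\beta,\Phi,\xi,\delta,\Psi$ and $\|s\|_\infty$.*

*(ii) For any other $\Psi$, there are a bounded density $s$ and a sequence of admissible collections satisfying (Reg$_\Psi$) for which Lpo fails $\mathrm{OI}(\Gamma)$ at $s$. This holds for every $\Gamma$ and every sequence $p_n\le(1-\beta)n$.*

### 3.3 Square-integrable density

**Theorem 3.3.**

*(i) Suppose $\Psi(D)=o(D^2/\log^2D)$. If $s\in L^2$ and (Reg), (Ad), (Pol) and (Reg$_\Psi$) hold, then (4) holds with $C$ depending on $\|s\|$ instead of $\|s\|_\infty$.*

*(ii) For any other $\Psi$ and any $\Gamma\ge1$, there are a set of densities $\mathcal F\subset\bigcap_{r<\infty}L^r$ and a sequence of collections with the following properties. The collections satisfy (Reg$_\Psi$) and are admissible for every $s\in\mathcal F$. Every sequence of estimators fails $\mathrm{OI}(\Gamma)$ at some $s\in\mathcal F$.*

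Part (i) extends Theorem 4.2 of Celisse (2009) from linear to almost quadratic growth, and its proof does not use the lemma discussed above. In part (ii), the estimators are arbitrary and need not belong to any model. The density at which they fail does not depend on $n$.

## 4 Arbitrary collections

### 4.1 A moment inequality

Without (Reg), the vectors $\xi_{m,\ell}$ may have no moment beyond the second. The random penalty $KQ_m$ in (3) compensates for this, to an extent set by the integer part of $K$.

**Proposition 4.1.** *Let $\xi_1,\dots,\xi_V$ be independent centered vectors in a Euclidean space, with $\mathbb E\langle u,\xi_\ell\rangle^2\le\sigma_\ell^2$ for all unit vectors $u$. Set $v=\sum_\ell\sigma_\ell^2$. For every integer $j\ge1$ and every $\kappa>j$,*
$$\mathbb E\Big(\Big\|\sum_\ell\xi_\ell\Big\|^2-\kappa\sum_\ell\|\xi_\ell\|^2\Big)_+^{\,j}\le\frac{(2\kappa v)^j}{\kappa-j}.$$

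Neither the dimension nor the trace of the covariance appears. The principle that self-normalization can replace moment assumptions is classical (de la Peña et al., 2004). The proof uses one-step comparisons in the spirit of Pinelis (1994).

### 4.2 Main result

Fix $n$ and a procedure from Section 2.2. For $M\ge2$ and $h\in[1,\infty]$, define the worst-case remainder
$$\Delta(\Gamma,M,h)=\sup\frac{\mathbb E\|s-\widetilde s\|^2-\Gamma R_n^*}{\|s\|_\infty}.$$
The supremum runs over bounded densities and collections of at most $M$ models such that $\max_m\|s_m\|_\infty\le h\|s\|_\infty$. The value $h=\infty$ imposes no restriction on the models. Histograms on arbitrary partitions satisfy the condition with $h=1$.

**Theorem 4.1.** *Let $j=\lfloor K\rfloor$ and*
$$r(M,h)=\frac{M^{1/j}+\min(M,h,n)}{n}.$$

*(i) If $K-j\ge\eta>0$, then $\Delta(C,M,h)\le C\,r(M,h)$ for a constant $C=C(j,\eta)$.*

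*(ii) For every $\Gamma$, $\Delta(\Gamma,M,h)\ge c\,r(M,h)$ for a constant $c=c(j)>0$. The examples have the uniform density and $R_n^*=0$.*

The two terms have different causes. A cluster of $j+1$ observations can make a model with a very large variance look good. A single observation falling on a peak of $s_m$ can hide the bias of a model. Remainders polynomial in $M$ are known for empirical risk minimization under polynomial tails (Mitchell and van de Geer, 2008). Here the exponent is determined by the splitting scheme.

**Remark 2.** For every procedure and every $\epsilon\in(0,1)$, the proof also gives
$$(1-\epsilon)\,\mathbb E\|s-\widetilde s\|^2\le\rho R_n^*+\frac{31\rho\|s\|_\infty M}{\epsilon n}.$$

### 4.3 Lpo versus VFCV

For VFCV, $K=2-1/V$. For Lpo, $K=1+(n-1)/(n-p+1)$. With $h$ fixed, Theorem 4.1 gives the following orders. In the rows for Lpo, $p/n$ is fixed and $n$ is large.

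| Procedure | Worst-case remainder |
|---|---|
| VFCV with any $V$, and leave-one-out | $M/n$ |
| Lpo with $0<p/n\le1/2$ | $M^{1/2}/n$ |
| Lpo with $1/2<p/n\le2/3$ | $M^{1/3}/n$ |
| Lpo with $0<p/n<1$ | $M^{1/\lceil n/(n-p)\rceil}/n$ |

**Corollary 4.1.** *Fix $V\ge2$ and let $n\to\infty$ along multiples of $V$. For the uniform density, there are collections of $\lceil n^{3/2}\rceil$ models, spanned by subsets of one orthonormal family, on which VFCV has risk at least $c\sqrt n$. On the same collections, Lpo with $p=n/V$ has risk $O(n^{-1/4})$.*

## 5 Conclusion

The growth of the index allowed by a remainder $1/n$ is now known exactly. It is $o(D^2)$ for Lpo with bounded densities. It is $o(D^2/\log^2D)$ with square-integrable densities, where no other method does better. Without regularity, cross-validation pays a power of the number of models, and the exponent is a step function of the test proportion.

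These are worst-case statements. They do not affect the usual regular histograms or trigonometric models. The gain over VFCV also does not require exhaustive splitting: leaving out three blocks among six takes twenty splits and gives $K=9/4$.

Two questions are not settled here. Theorem 4.1 does not give matching bounds when $K$ is an integer or approaches one from above, as for Lpo with $2\le p=o(n)$. Nor does it identify the best leading constant compatible with the remainder $M^{1/j}/n$.

## 6 Proofs

### 6.1 Proof of Proposition 2.1

Put $g=V-q$, $\Sigma_1=\sum_\ell\|T_{m,\ell}\|^2$ and $\Sigma_2=\sum_{\ell\ne\ell'}\langle T_{m,\ell},T_{m,\ell'}\rangle$. The training estimator is the mean of $g$ of the $T_{m,\ell}$. The mean of $t\in S_m$ over $B_\ell$ is $\langle t,T_{m,\ell}\rangle$. Averaging over splits gives
$$\widehat R(m)=\frac{\Sigma_1}{gV}+\frac{(g-1)\Sigma_2}{gV(V-1)}-\frac{2\Sigma_2}{V(V-1)}=\frac{K\Sigma_1-\|\sum_\ell T_{m,\ell}\|^2}{\omega V^2}.$$
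This is (2). Substituting $T_{m,\ell}=s_m+V\xi_{m,\ell}$ and using $\langle s_m,Z_m\rangle=\nu_n(s_m)$ gives (3). ∎

### 6.2 Preliminaries

For $1<\kappa<K$, set
$$F_m=\|Z_m\|^2-\kappa Q_m,\qquad a=\frac{K-\kappa}{\kappa\omega},\qquad a'=\frac K{\kappa\omega}\in[1,5\rho].$$
The last term of (3) equals $a\|Z_m\|^2-a'F_m$. Its expectation is $\rho E_m$, because $\mathbb EQ_m=E_m$. Taking expectations in $\widehat R(\widehat m)\le\widehat R(m^*)$ therefore yields, for every fixed $f\in L^2$,
$$\mathbb E\big[b_{\widehat m}^2+a\|Z_{\widehat m}\|^2\big]\le\rho R_n^*+\mathbb E\big[2\nu_n(s_{\widehat m}-f)+a'F_{\widehat m}\big]. \tag{5}$$
Recall that $\|s-\widetilde s\|^2=b_{\widehat m}^2+\|Z_{\widehat m}\|^2$. From now on $\epsilon\in(0,1)$. By (1),
$$\kappa=1+\epsilon/3\quad\Longrightarrow\quad a=\frac\rho\kappa\,\frac{K-\kappa}{K-1}\ge\frac{1-2\epsilon/3}{1+\epsilon/3}\ge1-\epsilon. \tag{6}$$

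**Lemma 6.1.** *Let $A=\|s\|_\infty<\infty$ and $L_m=2\nu_n(s_m-s)-\epsilon b_m^2$. Then $\mathbb E(L_m)_+\le A/(\epsilon n)$. If $s_m\le hA$ with $1\le h<\infty$, then also*
$$\mathbb Ee^{L_m/y}\le1,\qquad y=\frac{2hA}{\epsilon n\log(1+h)}.$$

*Proof.* Put $f=s_m-s$, so that $Pf^2\le Ab_m^2$. The case $b_m=0$ is trivial. Otherwise, the first claim follows from $L_m\le\nu_n(f)^2/(\epsilon b_m^2)$.

Next, $f\le H:=hA$. The function $(e^z-1-z)/z^2$ is increasing, and $e^z-1-z\le z(e^z-1)/2$ for $z\ge0$. Hence, for $\lambda>0$,
$$\log\mathbb Ee^{\lambda n\nu_n(f)}\le nAb_m^2\,\frac{\lambda(e^{\lambda H}-1)}{2H}.$$
Take $\lambda=\epsilon\log(1+h)/H$. Then $e^{\lambda H}-1\le\epsilon h$, so the right-hand side is at most $\lambda n\epsilon b_m^2/2$. ∎

**Lemma 6.2.** *Let $V=n$ and $\sigma_m^2=\min(\|s\|_\infty,\|s\|\,\|\phi_m\|_\infty^{1/2})$. There are $\theta,C>0$, depending only on $\kappa$, such that for $x\ge1$, with probability at least $1-2e^{-x}$,*
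$$F_m+\theta E_m\le C\Big(\frac{\sigma_m^2x}n+\frac{\|\phi_m\|_\infty x^2}{n^2}\Big).$$

*Proof.* Unit vectors $u\in S_m$ satisfy $Pu^2\le\sigma_m^2$, and $\|\xi_{m,\ell}\|\le B:=2\|\phi_m\|_\infty^{1/2}/n$. Talagrand's inequality in the form of Bousquet (2002) gives, for any $\theta>0$ and with probability at least $1-e^{-x}$,
$$\|Z_m\|\le(1+\theta)\mathbb E\|Z_m\|+\sqrt{2\sigma_m^2x/n}+(1/3+1/\theta)Bx.$$
On this event, $\|Z_m\|^2\le(1+\theta)^3E_m+C_\theta(\sigma_m^2x/n+B^2x^2)$.

The summands of $Q_m$ are independent and nonnegative, and their second moments sum to at most $B^2E_m$. Use $e^{-z}\le1-z+z^2/2$ for $z\ge0$ in Chernoff's bound. With probability at least $1-e^{-x}$,
$$Q_m\ge E_m-\sqrt{2B^2E_mx}\ge(1-\theta)E_m-B^2x/(2\theta).$$
It remains to choose $\theta$ with $(1+\theta)^3+\theta\le\kappa(1-\theta)$. ∎

### 6.3 Upper bounds of Section 3

Take $\kappa=1+\epsilon/3$. The bounds below give the stated ones after $\epsilon$ is renamed.

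**Theorem 3.1(i).** Let $A=\|s\|_\infty\ge1$. By (5) and (6),
$$(1-\epsilon)\mathbb E\|s-\widetilde s\|^2\le\rho R_n^*+\mathbb E\max_mL_m+5\rho\,\mathbb E\max_m(F_m)_+ .$$
By (Reg) and (Pol), the number of models satisfies $M\le(\Phi n)^{\delta+1}$. Lemma 6.2 and a union bound give $\mathbb E\max_m(F_m)_+\le CA\log n/n$.

Since $\|s_m\|_\infty\le\|s\|\,\|\phi_m\|_\infty^{1/2}$ and $\|s\|\le A$, Lemma 6.1 applies with $h=\max(1,\sqrt\Phi)\sqrt n/\log n$. By Jensen's inequality,
$$\mathbb E\max_mL_m\le y\log M\le\frac{CA}{\sqrt n\log n}.\qquad∎$$

**Theorems 3.2(i) and 3.3(i).** Write $\bar D_m=\max(D_m,D_{m^*})$. In each case we define $L_m$ and a function $w(D)=o(D/\log D)$ such that
$$\sigma_m^2\le Cw(\bar D_m),\qquad \mathbb P\big(nL_m>Cw(\bar D_m)x\big)\le e^{-x}\quad(x>0). \tag{7}$$

In the bounded case, keep $L_m$ from Lemma 6.1 and set $w(D)=1+\sqrt{\Psi(D)}/\log(eD)$. Apply that lemma with $h=\Psi(\bar D_m)^{1/2}$. Since $h\ge\bar D_m^{1/2}$, we have $\log(1+h)\ge\frac13\log(e\bar D_m)$, and (7) follows.

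In the square-integrable case, set $w=\sqrt\Psi$, $f_m=s_m-s_{m^*}$ and
$$L_m=2\nu_n(f_m)-\epsilon(b_m^2+b_{m^*}^2).$$
Both $s_m$ and $s_{m^*}$ are bounded by $H=\|s\|w(\bar D_m)$ in absolute value. Writing $s=s_{m^*}+(s-s_{m^*})$ gives
$$Pf_m^2\le H\|f_m\|^2+2Hb_{m^*}\|f_m\|\le6H(b_m^2+b_{m^*}^2).$$
By Bernstein's inequality, $\nu_n(f_m)\le(2xPf_m^2/n)^{1/2}+2Hx/(3n)$ with probability at least $1-e^{-x}$. On that event $nL_m\le14Hx/\epsilon$, which proves (7).

In both cases, let $U_m=n(L_m+a'F_m+\theta E_m)$. Lemma 6.2, (Reg) and (7) give
$$\mathbb P\big(U_m>C(w(\bar D_m)x+x^2)\big)\le3e^{-x}\qquad(x\ge1).$$
Set $x_m=(\delta+3)\log(e\bar D_m)$ and $t_m=C(w(\bar D_m)x_m+2x_m^2)$. Integrating the tail beyond $x_m$ yields
$$\mathbb E(U_m-t_m)_+\le3Ce^{-x_m}\big(w(\bar D_m)+4\big)\le C'D_m^{-\delta-2}.$$
By (Pol), $Y=\sum_m(U_m-t_m)_+$ has expectation at most $2C'$.

Moreover $t_m=o(\bar D_m)$. With $\theta'=\min(\theta,\epsilon)$, (Ad) therefore gives
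$$t_m\le\theta'\xi(\bar D_m-1)+C''\le\theta'n(E_m+E_{m^*})+C''.$$
Hence $L_m+a'F_m\le\epsilon E_{m^*}+(C''+Y)/n$ for all $m$. Apply (5) with $f=s$ in the bounded case and $f=s_{m^*}$ in the other. The result is
$$(1-\epsilon)\mathbb E\|s-\widetilde s\|^2\le(\rho+\epsilon)R_n^*+(C''+2C')/n.\qquad∎$$

### 6.4 Lower bounds for bounded densities

**Lemma 6.3.** *Let $A\ge1$ and $s=A\mathbb 1_{[0,1/A)}$. Take integers $1\le m_0\le t<n-p$ and $0\le d_0\le\dots\le d_{m_0}$. There are models $S_0,\dots,S_{m_0}$, not depending on the procedure, such that*

- *$D_m=d_m+1$, $nE_m\ge d_m$ and $R_n^*\le d_0/n$;*
- *$\|\phi_0\|_\infty\le A+d_0$ and $\|\phi_m\|_\infty\le A(1+t)^2+d_m$;*
- *$\sum_{\lambda\in\Lambda(m)}|\varphi_\lambda|\le\sqrt A(1+t)+d_m$ and $\|s_m\|_\infty\le(1+t)A$.*

*Suppose either that $d_{m_0}=0$, or that $V=n$, $2t\le n-p$ and $16\rho d_{m_0}\le At$. Then*
$$\mathbb E\|s-\widetilde s\|^2\ge\frac{Am_0}{4en}.$$

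*Proof.* Put $\tau=t/n$. Cut $J=[0,1/(An))$ into $t$ equal intervals $J_1,\dots,J_t$. Let $u_m$ equal $At$ on the left half of $J_m$, $-At$ on its right half, and $0$ elsewhere. Then $u_m\perp s$ and $\|u_m\|^2=A\tau$. Define the unit vectors
$$g_0=\frac s{\sqrt A},\qquad g_m=\frac{s+u_m}{\sqrt{A(1+\tau)}}\quad(1\le m\le m_0).$$
Partition $[0,1]$ into finitely many intervals on which all these functions are constant. On each interval, let $r_i$ be the rescaled $i$-th Rademacher function, with values $\pm1$. The $r_i$ are orthonormal, orthogonal to every $g_m$, and have variance 1 under $P$.

Let $S_m$ be spanned by $g_m,r_1,\dots,r_{d_m}$. Then $b_0=0$ and $E_0=d_0/n$. For $m\ge1$,
$$s_m=\frac{s+u_m}{1+\tau},\qquad b_m^2=\frac{A\tau}{1+\tau}\ge\frac{A\tau}2 .$$
The listed properties follow.

Consider the event that $J$ contains exactly one observation, and that it lies in the left half of some $J_m$ with $m\le m_0$. Its probability is $(1-1/n)^{n-1}m_0/(2t)\ge m_0/(2et)$. The contribution of $g_0$ to (2) is $-A$. On this event, that of $g_m$ is
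$$\frac{A}{\omega(1+\tau)}\Big[\frac KV(1+2\tau)+K\tau^2-(1+\tau)^2\Big]=-A-\frac{A\tau(1-\rho\tau)}{1+\tau}.$$
Since $\rho\tau<1$, this gives $\widehat R(m)<\widehat R(0)$ when $d_{m_0}=0$.

In the second case $\rho\tau\le1/2$, so the gain is at least $A\tau/3$. Each $r_i$ with $d_0<i\le d_m$ contributes at most $K/(\omega n)\le5\rho/n$. Their total is at most $5A\tau/16<A\tau/3$, and again $\widehat R(m)<\widehat R(0)$.

Thus $\widehat m\ne0$ on the event, and the loss is at least $A\tau/2$. ∎

**Remark 3.** Take $A=1$ and $d_m=0$. On the event above, $\|Z_0\|=0$ and $\|Z_m\|^2=\tau^2/(1+\tau)$. Yet $u_m\in S_0+S_m$ and $\nu_n^2(u_m/\|u_m\|)=\tau$. This disproves Lemma 7.4 of Celisse (2009).

**Theorem 3.1(ii).** Apply Lemma 6.3 with
$$A=1,\qquad t=\lfloor\sqrt n/(3\log n)\rfloor,\qquad m_0=\lfloor\beta t/16\rfloor,\qquad d_m=m.$$
Its conditions hold for large $n$, because $\rho\le1/\beta$. The dimensions are distinct, $nE_m\ge D_m/2$ for $m\ge1$, and $\sum_\lambda|\varphi_\lambda|\le3t$. The collection is therefore admissible, and $R_n^*=0$. The stated bound follows from $192e<600$. ∎

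**Theorem 3.2(ii).** There is $c_0>0$ such that $\Psi(D)\ge c_0D^2$ on an infinite set $\mathcal D$. Fix $A\ge\max(64/\beta,\,2048/(c_0\beta^2))$, and then $d_0$ with $\Psi(d_0)\ge A+d_0$. For large $D\in\mathcal D$, set
$$m_0=t=\lceil32D/(\beta A)\rceil\le D,\qquad d_m=D+m\quad(1\le m\le t).$$
Then $16\rho d_{m_0}\le At$ and $A(1+t)^2+2D\le c_0D^2$. In particular, (Reg$_\Psi$) holds.

Attach to these values of $D$ distinct sample sizes $n$, large enough for (Reg2) and for $2t\le\beta n$. For every other $n$, use only the model of constant functions. Along the chosen sample sizes, Lemma 6.3 gives $nR_n^*\le d_0$ and $n\,\mathbb E\|s-\widetilde s\|^2\ge8D/e\to\infty$. ∎

### 6.5 Proof of Theorem 3.3(ii)

Finding one missing spike among many is hard when other spikes are empty by chance. Such problems are superposed at widely separated scales, a usual device for lower bounds at a fixed density (see Devroye, 1983).

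*Parameters.* There is $c_0>0$ such that $\Psi(D)\ge c_0D^2/\log^2D$ on an infinite set. Fix $A\ge4$ with $\sqrt{c_0A}\ge960\,\Gamma$. Choose $d_1<d_2<\cdots$ in that set, and put
$$N_k=\lfloor\sqrt{d_k}\rfloor,\qquad H_k=\frac{\sqrt{c_0A}\;d_k}{2\log d_k}.$$
Let the $d_k$ grow fast enough that $A\le H_1\le H_2\le\cdots$ and
$$N_k\ge\max(6,d_k^{1/3}),\qquad N_1\cdots N_k\le d_k,\qquad A+2\le d_k,\qquad 4d_k\le\Psi(d_k).$$
Next choose $1=n_0<n_1<\cdots$ so that, with $\pi_k=(\log N_k)/(4n_k)$,
$$N_kH_k^{k+1}\pi_k\le\frac{2^{-k-2}}{n_{k-1}},\qquad (H_k+3d_k)^2\le\frac{n_k}{\log^2n_k}. \tag{8}$$

*Densities.* By (8), there are disjoint intervals $I_{k,i}\subset[1/4,1/2)$ of length $\pi_k/H_k$, for $k\ge1$ and $i\le N_k$. Also $\mu=\sum_k(N_k-1)\pi_k\le1/4$. For $\zeta\in\prod_k\{1,\dots,N_k\}$, let
$$s_\zeta=A\mathbb 1_{[0,(1/2-\mu)/A)}+\mathbb 1_{[1/2,1]}+\sum_{k\ge1}H_k\sum_{i\ne\zeta_k}\mathbb 1_{I_{k,i}}.$$
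These densities form $\mathcal F$. By (8), they belong to every $L^r$ with $r<\infty$.

*Models.* For $n\notin\{n_k\}$, use only the constant functions. For $n=n_k$, use one model for each value of $(\zeta_1,\dots,\zeta_k)$. It is spanned by the function $g$ obtained from $s_\zeta$ by deleting the levels beyond $k$, and by Rademacher functions on $[1/2,1]$ with values $\pm\sqrt2$. Their numbers are chosen so that the dimensions are distinct elements of $\{d_k+1,\dots,2d_k\}$.

Since $\|g\|^2\ge A/4\ge1$, the index is at most $\max(4H_k^2/A,\,4d_k)\le\Psi(d_k)$. Assumption (Reg2) follows from (8). Each Rademacher function has variance 1 under every $s_\zeta$, which gives (Ad).

For the model matching $\zeta$, (8) bounds the squared bias by $\sum_{i>k}N_iH_i\pi_i\le1/n_k$. Moreover,
$$\frac{Pg^2}{\|g\|^2}=\frac{\int g^3}{\|g\|^2}\le A+\sum_iN_iH_i^2\pi_i\le A+1.$$
Consequently, at every $s_\zeta$,
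$$R_{n_k}^*\le3d_k/n_k. \tag{9}$$

*Risk of an arbitrary estimator.* Draw the coordinates of $\zeta$ independently and uniformly, and then draw $n_k$ observations from $s_\zeta$. Given $\zeta$, the number of empty intervals $I_{k,i}$ with $i\ne\zeta_k$ has mean
$$(N_k-1)(1-\pi_k)^{n_k}\ge(N_k-1)/\sqrt{N_k}\ge2.$$
Its variance is at most its mean, because $(1-2\pi_k)^{n_k}\le(1-\pi_k)^{2n_k}$. By Chebyshev's inequality, at least two intervals of level $k$, counting $I_{k,\zeta_k}$, are empty with probability at least $1/2$.

Given the observations and the other coordinates, $\zeta_k$ is uniform over the empty intervals of level $k$. The corresponding densities are at mutual squared distance $2H_k\pi_k$. An estimate can be at squared distance less than $H_k\pi_k/2$ from at most one of them. Therefore, for any estimators $\bar s_n$,
$$\alpha_k(\zeta)=\mathbb P_{s_\zeta}\big(\|s_\zeta-\bar s_{n_k}\|^2\ge H_k\pi_k/2\big)$$
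has mean at least $1/4$ over $\zeta$.

By the reverse Fatou lemma, some $\zeta$ satisfies $\alpha_k(\zeta)\ge1/5$ for infinitely many $k$. For these $k$,
$$\mathbb E\|s_\zeta-\bar s_{n_k}\|^2\ge\frac{H_k\pi_k}{10}\ge\frac{\sqrt{c_0A}\;d_k}{240\,n_k}\ge\frac{4\Gamma d_k}{n_k}.$$
Together with (9) and $d_k\to\infty$, this rules out $\mathrm{OI}(\Gamma)$ at $s_\zeta$. ∎

### 6.6 Proof of Proposition 4.1

Write $Z_\ell$, $Q_\ell$ and $v_\ell$ for the partial sums of $\xi_i$, $\|\xi_i\|^2$ and $\sigma_i^2$. Put $c=\kappa-1$. We prove by induction on $j$ the stronger bound
$$\mathbb E\big(\|Z_\ell\|^2-\kappa Q_\ell\big)_+^j\le2^j\kappa^{j-1}\,\frac{\kappa-j+1}{\kappa-j}\,v_\ell^j\qquad(\kappa>j,\ \ell\le V). \tag{10}$$

*The case $j=1$.* Let $U_\ell=\|Z_\ell\|^2-Q_\ell$, whose increments are $d_\ell=2\langle Z_{\ell-1},\xi_\ell\rangle$. The function
$$G(u,z)=\sqrt{u^2+c^2z^2}-cz$$
dominates $(u-cz)_+$ and is nonincreasing in $z\ge0$.

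Set $H=(U_{\ell-1}^2+c^2Q_{\ell-1}^2)^{1/2}$. If $H=0$, then $Z_{\ell-1}=0$, so $U_\ell=0$ and $G(U_\ell,Q_\ell)=0$. Otherwise, monotonicity in $z$ and concavity of the square root give
$$G(U_\ell,Q_\ell)\le G(U_{\ell-1},Q_{\ell-1})+\frac{2U_{\ell-1}d_\ell+d_\ell^2}{2H}.$$
Given the past, the last term has mean at most $2\sigma_\ell^2\|Z_{\ell-1}\|^2/H$. Since $\|Z_{\ell-1}\|^2=U_{\ell-1}+Q_{\ell-1}\le H\kappa/c$, summation proves (10) for $j=1$.

*The step from $j-1$ to $j\ge2$.* Condition on the past. Write $Z_{\ell-1}=ru$ with $r\ge0$ and $\|u\|=1$, and put $x=\langle u,\xi_\ell\rangle$. Since $\|\xi_\ell\|^2\ge x^2$,
$$\|Z_\ell\|^2-\kappa Q_\ell\le B-c(x-r/c)^2,\qquad B=\frac\kappa c\big(r^2-cQ_{\ell-1}\big).$$
Let $f(x)=(B-c(x-r/c)^2)_+^j$, so that $f(0)=(r^2-\kappa Q_{\ell-1})_+^j$. The derivative of $f$ is Lipschitz, and $f$ vanishes unless $y=c(x-r/c)^2<B$. In that region,
$$f''(x)\le4cj(j-1)\,y(B-y)^{j-2}\le4cjB^{j-1},$$
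by the binomial expansion of $(y+(B-y))^{j-1}$. By Taylor's formula, the conditional mean of $f(x)$ is at most $f(0)+2cjB_+^{j-1}\sigma_\ell^2$.

Since $c>j-1$, the induction hypothesis applies to the pair $(j-1,c)$. It gives
$$2cj\,\mathbb EB_+^{j-1}\le j\,2^j\kappa^{j-1}\,\frac{\kappa-j+1}{\kappa-j}\,v_{\ell-1}^{j-1}.$$
Summing and using $j\sigma_\ell^2v_{\ell-1}^{j-1}\le v_\ell^j-v_{\ell-1}^j$ proves (10). ∎

### 6.7 Proofs of Theorem 4.1 and Corollary 4.1

**Upper bound.** Let $A=\|s\|_\infty$. Unit vectors $u\in S_m$ satisfy $\mathbb E\langle u,\xi_{m,\ell}\rangle^2\le A/(nV)$, so Proposition 4.1 applies with $v=A/n$. For any integer $j\ge1$ and $j<\kappa<K$,
$$a'\,\mathbb E\max_m(F_m)_+\le a'\Big(\sum_m\mathbb E(F_m)_+^j\Big)^{1/j}\le\frac{10\rho A}n\Big(\frac M{\kappa-j}\Big)^{1/j}. \tag{11}$$
Lemma 6.1 gives
$$\mathbb E\max_mL_m\le\frac A{\epsilon n}\min\Big(M,\frac{2h\log M}{\log(1+h)}\Big), \tag{12}$$
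where the second term is omitted if $h=\infty$. Remark 2 follows from (5), (6), (11) with $j=1$, and (12).

Now take $j=\lfloor K\rfloor$, $\kappa=j+\eta/2$ and $\epsilon=1/2$. Then $\rho\le4j$ and $a\ge\eta/(2j+2)$. Considering separately $h\ge M^{1/(2j)}$ and $h<M^{1/(2j)}$ shows that
$$\frac{h\log M}{\log(1+h)}\le2j\,(h+M^{1/j}).$$
So (5) with $f=s$ gives the remainder $CA(M^{1/j}+\min(M,h))/n$.

Alternatively, use (5) with $f=0$ and
$$2\nu_n(s_m)=2\langle s_m,Z_m\rangle\le\tfrac a2\|Z_m\|^2+2A/a.$$
This gives the remainder $CA(M^{1/j}+n)/n$. The two bounds together prove (i).

**Lower bound: the term $M^{1/j}$.** Let $s$ be uniform and $k=j+1$, so that $K<k\le V$. Set
$$J=[0,k/n),\qquad D=\lceil M^{1/j}/2\rceil\le M^{1/j},\qquad \gamma^2=nD/k.$$
For $x\in J$, let $\chi_m(x)$ be the $m$-th digit of $nx/k$ in base $2D$, relabelled to take values in $\{\pm1,\dots,\pm D\}$. Under the uniform law on $J$, these digits are independent and uniform. Hence the functions
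$$\varphi_{m,d}=\gamma\,\mathbb 1_J\,\big(\mathbb 1_{\chi_m=d}-\mathbb 1_{\chi_m=-d}\big),\qquad 1\le m<M,\quad 1\le d\le D,$$
together with the constant $1$, are orthonormal. Let $S_0$ be the constants, and let $S_m$ be spanned by $1,\varphi_{m,1},\dots,\varphi_{m,D}$. Then $s_m=s$ for all $m$, and $R_n^*=0$.

For one function $\varphi_{m,d}$, let $\gamma z_\ell$ be its sum over block $B_\ell$, and put $z=\sum_\ell z_\ell$. Its contribution to (2) has the sign of $K\sum_\ell z_\ell^2-z^2$. The $z_\ell$ are integers, so $\sum_\ell z_\ell^2\ge|z|$. A negative contribution therefore forces $|z|>K$, that is, $|z|\ge k$. Consequently, every model with $\widehat R(m)<\widehat R(0)$ has loss at least
$$\gamma^2k^2/n^2=kD/n\ge M^{1/j}/n.$$

The probability that $J$ contains exactly $k$ observations, from distinct blocks, is
$$\binom Vk\Big(\frac kV\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge e^{-k}.$$
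Given this event, the $k$ observations share their $m$-th digit with probability $(2D)^{-j}\ge2^{-j}/M$, independently over $m$. This happens for some $1\le m<M$ with probability at least $1-\exp(-2^{-j-1})\ge2^{-j-2}$. For such an $m$, the difference $\widehat R(m)-\widehat R(0)$ has the sign of $Kk-k^2<0$. Thus
$$\mathbb E\|s-\widetilde s\|^2\ge(2e)^{-j-2}\,M^{1/j}/n. \tag{13}$$

**Lower bound: the term $\min(M,h,n)$.** Let $t=\lceil\min(M,h,n-p)\rceil-2$. If $t\ge1$, apply Lemma 6.3 with $A=1$, $m_0=t$ and all $d_m=0$. The collection has at most $M$ models, $\|s_m\|_\infty\le1+t\le h$ and $R_n^*=0$. The risk is at least $t/(4en)$. Since $n-p\ge n/(4j)$, this shows that
$$n\Delta(\Gamma,M,h)\ge\frac1{4e}\Big(\frac{\min(M,h,n)}{4j}-2\Big).$$
If $t\le0$, the right-hand side is nonpositive and the inequality follows from (13). Combining it with (13) proves (ii).

**Corollary 4.1.** Use the collection leading to (13), with $j=1$ and $M=\lceil n^{3/2}\rceil$. This gives the lower bound for VFCV. For Lpo with $p=n/V$ and $n$ large, $\lfloor K\rfloor=2$ and $K-2$ is bounded away from zero. Part (i) with $h=1$ and $R_n^*=0$ then bounds the risk by $C\sqrt M/n=O(n^{-1/4})$. ∎
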